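\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A sharp smoothness threshold for normalized approximate Karush--Kuhn--Tucker conditions at strict efficient solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tuyen, Yao and Wen (Optim Lett 13:163--174, 2019) showed that the approximate Karush--Kuhn--Tucker (AKKT) condition holds at every local weak efficient solution of a locally Lipschitz multiobjective problem. The condition says nothing at a point where an objective has a zero subgradient. We ask whether this can be repaired by normalizing the weighted subgradients of the objectives instead of their weights. We consider problems in $n\geqq 2$ variables whose objectives have no unconstrained local minimizers. We prove that the normalized condition is necessary at the strict efficient solutions of all such problems of class $C^{d,\alpha}$ if and only if $d+\alpha\geqq n$. The lower bound comes from two objectives of class $C^{n-1,\alpha}$, for any given $\alpha<1$, whose efficient set is a curve of strict solutions. Their gradients are nonzero off this curve, and the angle between them tends to zero as the curve is approached. At nonstrict solutions, the normalized condition can fail for $C^\infty$ data in the plane, but it holds if the objectives are also subanalytic.
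\end{abstract}

\section{Introduction}

The Karush--Kuhn--Tucker (KKT) rule can fail at a minimizer when the constraints are degenerate. Sequential optimality conditions avoid this difficulty by asking only that the rule be nearly satisfied along a sequence converging to the minimizer. The approximate KKT (AKKT) condition \cite{AHM11} and its complementary version \cite{AMS10} are the basic examples. They need no constraint qualification, and they correspond to the stopping tests of practical algorithms.

\medskip
Giorgi, Jim\'enez and Novo \cite{GJN16} carried the AKKT condition over to multiobjective problems of class $C^1$. Tuyen, Yao and Wen \cite[Theorem 3.1]{TYW19} then proved it for locally Lipschitz data, with all Mordukhovich subgradients taken at one common point. Later work has added sign information on the multipliers \cite{AFSS19}, treated non-Lipschitz problems \cite{KM22}, and weakened the assumptions under which the limit is a KKT point \cite{Meh23,AHPS25}. The sequential conditions in these papers all hold automatically at a feasible point where an objective has zero gradient. For instance, replacing $f_1$ by $(f_1-f_1(\bar x))^3$ does not change the solutions, but it makes an arbitrary feasible point $\bar x$ an AKKT point.

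The cause is the normalization $\sum_l\lambda_l=1$ of the weights. The scale-invariant choice is $\sum_l\lambda_l\|\xi_l\|=1$, where $\xi_l$ is the subgradient of the $l$-th objective. Extremal principles are normalized in this way \cite{Mor06,MTZ03}, but their normals are taken at different points. For two smooth objectives and no constraints, the version with a common point says that the two gradients are nonzero and almost opposite at some points arbitrarily close to the solution.

\medskip
This leads to the question studied here: {\em For which data can the theorem of Tuyen, Yao and Wen be improved to the scale-invariant normalization?} Constant objectives must of course be excluded, so we assume that no objective has an unconstrained local minimizer near the solution. Let $n\geqq2$ be the number of variables. At strict efficient solutions the improvement holds for piecewise $C^{n-1,1}$ data (Theorem \ref{thm-strict}). Our main result, Theorem \ref{thm-main}, shows that it fails in $C^{n-1,\alpha}$ for every $\alpha<1$. In that example the failure occurs at every solution, and the gradients become positively parallel instead of opposite. Thus the smoothness needed for this first-order condition grows with the dimension. At arbitrary weak efficient solutions the improvement holds for subanalytic locally Lipschitz objectives (Theorem \ref{thm-sub}), and it can fail for $C^\infty$ objectives (Theorem \ref{thm-smooth}).

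The positive results adapt known tools, namely Sard's theorem applied to perturbed constraint levels, as in \cite{SR79,BHP18}, and the nonsmooth \L ojasiewicz inequality \cite{BDL07}. The closest predecessor of Theorem \ref{thm-main} is Whitney's function $w$, which is not constant on an arc of critical points \cite{Whi35}; see \cite{Nor86} for H\"older classes. The pair $(w,-w)$ is not a counterexample, because its gradients are opposite wherever they are nonzero. The new task is to control the directions of both gradients on the whole complement of the curve. We use nested folded tubes, which also appear in the construction of quasisymmetric maps sending a line to a fractal curve \cite{RV17}. Theorem \ref{thm-smooth} is modeled on the non-Hausdorff leaf spaces of planar foliations \cite{HR57}.

\medskip
Section \ref{sec-prelim} collects the tools from variational analysis and differential topology. The theorems and their proofs are in Section \ref{sec-main}.

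\section{Preliminaries}\label{sec-prelim}

Norms of vectors are Euclidean, norms of derivatives are operator norms, and $a^+:=\max(a,0)$. For an integer $d\geqq1$ and $\alpha\in(0,1]$, a function is of class $C^{d,\alpha}$ if its derivatives of order $d$ exist and are locally $\alpha$-H\"older. A continuous function is {\em piecewise} $C^{d,\alpha}$ if there are finitely many $C^{d,\alpha}$ functions such that at each point it agrees with one of them. Such functions are locally Lipschitz, and their class is closed under sums, products and finite maxima. A {\em local minimizer} of a function always means an unconstrained one. The Mordukhovich subdifferential of $\varphi$ is denoted by $\partial\varphi$.

\begin{proposition}\label{prop-calc}{\rm (See \cite[Chapters 1 and 3]{Mor06} and \cite[Section 2]{TYW19})}
Let $\varphi,\varphi_1,\ldots,\varphi_q\colon\R^n\to\R$ be locally Lipschitz.
\begin{enumerate}
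\item[\rm(i)] The mapping $\partial\varphi$ is locally bounded, has nonempty values and has a closed graph. If $x$ is a local minimizer of $\varphi$, then $0\in\partial\varphi(x)$.
\item[\rm(ii)] $\partial(\sum_i a_i\varphi_i)(x)\subset\sum_i a_i\partial\varphi_i(x)$ whenever all $a_i\geqq0$.
\item[\rm(iii)] Each element of $\partial(\max_i\varphi_i)(x)$ lies in $\sum_i a_i\partial\varphi_i(x)$ for some $a_i\geqq0$ with sum $1$, where $a_i=0$ unless $\varphi_i(x)$ attains the maximum.
\item[\rm(iv)] If $\psi$ is $C^1$ near $\varphi(x)$ and $a=\psi'(\varphi(x))$, then $\partial(\psi\circ\varphi)(x)\subset\partial(a\varphi)(x)$.
\end{enumerate}
\end{proposition}

Bates \cite{Bat93} proved that, for $n\geqq 2$, the critical values of a real $C^{n-1,1}$ function on $\R^n$ form a null set. We need the piecewise version. It is known for $C^n$ pieces \cite{BDD13}, and we include the short reduction.

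\begin{proposition}\label{prop-sard}
If $n\geqq2$ and $\varphi\colon\R^n\to\R$ is piecewise $C^{n-1,1}$, then $\{\varphi(x):0\in\partial\varphi(x)\}$ has measure zero.
\end{proposition}
\begin{proof}
Let $\varphi_i$ be the pieces, and let $0\in\partial\varphi(x)$. Then $0$ is in the convex hull of the gradients $\nabla\varphi_i(x)$ with $\varphi_i(x)=\varphi(x)$; see \cite[Proposition 4.3.1]{Sch12}. By Carath\'eodory's theorem, $0$ is a convex combination of affinely independent ones, indexed by a set $I$. The points where the $\varphi_i$, $i\in I$, are equal and have affinely independent gradients form a $C^{n-1,1}$ manifold $M_I$. The differentials of these functions agree on the tangent space of $M_I$ at $x$, so they vanish there. Hence $\varphi(x)$ is a critical value of their common restriction to $M_I$. Cover each $M_I$ by countably many charts and apply the theorem of Bates, or the classical Sard theorem if $\dim M_I\leqq1$.
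\end{proof}

\begin{proposition}\label{prop-loj}{\rm (See \cite[Theorem 3.1]{BDL07})}
Let $\varphi\colon\R^n\to\R$ be locally Lipschitz and subanalytic, and let $\bar x\in\R^n$. There are $c>0$ and $\vartheta\in(0,1)$ such that $\|\xi\|\geqq c|\varphi(x)-\varphi(\bar x)|^{\vartheta}$ for all $x$ near $\bar x$ and all $\xi\in\partial\varphi(x)$.
\end{proposition}

The cited theorem treats the case $0\in\partial\varphi(\bar x)$. The other case follows from Proposition \ref{prop-calc}(i).

\begin{proposition}\label{prop-iso}{\rm (See \cite[Chapter 8, Theorem 1.4]{Hir76})}
Let $M$ be a $C^\infty$ manifold without boundary, $U\subset M$ open and $X\subset U$ compact. Let $F_\theta\colon U\to M$, $\theta\in[0,1]$, be a smooth family of embeddings, with $F_0$ the inclusion. Then there is a smooth family of diffeomorphisms $\Phi_\theta$ of $M$, all equal to the identity outside one compact set, such that $\Phi_0$ is the identity and $\Phi_\theta=F_\theta$ near $X$.
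\end{proposition}

\section{Main results}\label{sec-main}

Let $f_l$, $g_i$, $h_j$ be locally Lipschitz functions on $\R^n$, where $l\in\mathcal L:=\{1,\ldots,p\}$ and $i$, $j$ run over finite, possibly empty, sets $\mathcal I$, $\mathcal J$. The relations $\leqq$ and $<$ between vectors are understood componentwise. The problem under study is
\begin{equation}\label{MOP}
\min\,_{\R^p_+}f(x)\ \ \text{subject to}\ \ x\in\mathcal F:=\{x\in\R^n: g(x)\leqq0,\ h(x)=0\}.\tag{MOP}
\end{equation}

\begin{definition}
A point $\bar x\in\mathcal F$ is
\begin{enumerate}
\item[(i)] a {\em weak efficient solution} if no $x\in\mathcal F$ has $f(x)<f(\bar x)$;
\item[(ii)] an {\em efficient solution} if $x\in\mathcal F$ and $f(x)\leqq f(\bar x)$ imply $f(x)=f(\bar x)$;
\item[(iii)] a {\em strict efficient solution} if $x\in\mathcal F$ and $f(x)\leqq f(\bar x)$ imply $x=\bar x$.
\end{enumerate}
The {\em local} notions are obtained by restricting $x$ to a neighborhood of $\bar x$.
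\end{definition}

\begin{definition}
Let $\bar x\in\mathcal F$. Consider points $x^k$, multipliers $\lambda^k_l\geqq0$, $\mu_i^k\geqq0$, $\tau_j^k\in\R$, and subgradients
\[
\xi_l^k\in\partial f_l(x^k),\qquad \eta_i^k\in\partial g_i(x^k),\qquad \gamma_j^k\in\partial h_j(x^k)\cup\partial(-h_j)(x^k).
\]
The {\em AKKT condition} of \cite{TYW19} holds at $\bar x$ if these can be chosen so that
\begin{enumerate}
\item[(A0)] $x^k\to\bar x$,
\item[(A1)] $r^k:=\sum_l\lambda_l^k\xi_l^k+\sum_i\mu_i^k\eta_i^k+\sum_j\tau_j^k\gamma_j^k\to0$,
\item[(A2)] $\sum_l\lambda_l^k=1$,
\item[(A3)] $\mu_i^k=0$ for large $k$ whenever $g_i(\bar x)<0$.
\end{enumerate}
The {\em normalized AKKT condition} (NAKKT) is obtained by replacing (A2) with
\begin{enumerate}
\item[(N2)] $\sum_l\lambda_l^k\|\xi_l^k\|=1$.
\end{enumerate}
\end{definition}

\begin{remark}
The $\xi_l^k$ are bounded, so (N2) keeps $\sum_l\lambda_l^k$ away from zero. Dividing by this sum shows that NAKKT implies AKKT. The two are equivalent if $0\notin\partial f_l(\bar x)$ for all $l$. In general NAKKT is stronger: for $f(x)=(x,x^3)$ on $\R$, the origin satisfies AKKT but not NAKKT. Moreover, NAKKT cannot be created by composing an objective with an increasing $C^1$ function, because the derivative of that function can be absorbed into $\lambda_l^k$.
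\end{remark}

Our positive results keep the form of the multipliers obtained in \cite{TYW19}:
\begin{enumerate}
\item[(E1)] $\mu_i^k=b_k\,g_i^+(x^k)$ and $\tau_j^k=b_k|h_j(x^k)|$ for all $i$ and $j$, with $b_k>0$.
\end{enumerate}
In \cite{TYW19} the absolute value is removed by changing the signs of some $h_j$. Put $P:=\frac12\sum_i(g_i^+)^2+\frac12\sum_jh_j^2$. Proposition \ref{prop-calc} gives
\begin{equation}\label{eq-P}
\partial P(x)\subset\sum_i g_i^+(x)\,\partial g_i(x)+\sum_j|h_j(x)|\,[\partial h_j(x)\cup\partial(-h_j)(x)].
\end{equation}

We begin with two situations in which NAKKT is necessary.

\begin{theorem}\label{thm-strict}
Let $n\geqq2$ and let all data of \eqref{MOP} be piecewise $C^{n-1,1}$. Let $\bar x$ be a strict local efficient solution, and suppose that $f_1$ has no local minimizer in some neighborhood of $\bar x$. Then NAKKT holds at $\bar x$, with {\rm(E1)} and with $r^k=0$ for all $k$.
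\end{theorem}
\begin{proof}
Assume $f(\bar x)=0$ and put $G:=P+\frac12\sum_{l\geqq2}(f_l^+)^2$. Take a closed ball $B$ centered at $\bar x$ which contains no local minimizer of $f_1$, and in which $\bar x$ is the only point with $f_1\leqq0$ and $G=0$. For $t>0$ let
\[
v(t):=\min\{f_1(x): x\in B,\ G(x)\leqq t\}\leqq0,
\]
and let $X(t)$ be the set of points attaining this minimum. By compactness, $X(t)$ shrinks to $\bar x$ as $t\downarrow0$. So $X(t)\subset\operatorname{int}B$ for all $t$ in some interval $(0,t_0)$. For these $t$, every $x\in X(t)$ has $G(x)=t$, since otherwise $x$ would be a local minimizer of $f_1$. It follows that $v$ is strictly decreasing on $(0,t_0)$.

By Propositions \ref{prop-calc}(i) and \ref{prop-sard}, the sets
\[
C_\varphi:=\{\varphi(x):x\in B,\ 0\in\partial\varphi(x)\},\qquad\varphi\in\{f_1,G\},
\]
are compact and null. For each $k$, choose a nonempty open interval $I_k\subset(0,\min(t_0,1/k))$ that misses $C_G$.

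The function $v$ is continuous on $I_k$. Right continuity follows from compactness. If $t\in I_k$ and $x\in X(t)$, then $0\notin\partial G(x)$. Thus $x$ is a limit of points of $B$ with $G<t$, which gives left continuity. Consequently $v(I_k)$ is a nondegenerate interval, and there is $t_k\in I_k$ with $v(t_k)\notin C_{f_1}$.

Pick $x^k\in X(t_k)$. Then $x^k\to\bar x$, and $x^k$ is a local minimizer of $\max\{f_1-v(t_k),G-t_k\}$. Hence
\[
a_k\xi_1^k+(1-a_k)\zeta^k=0\quad\text{for some }a_k\in[0,1],\ \xi_1^k\in\partial f_1(x^k),\ \zeta^k\in\partial G(x^k).
\]
Both $\xi_1^k$ and $\zeta^k$ are nonzero, so $0<a_k<1$. We also have $\zeta^k\in\sum_{l\geqq2}f_l^+(x^k)\partial f_l(x^k)+\partial P(x^k)$. In view of \eqref{eq-P}, we obtain $r^k=0$ and (E1) with
\[
\lambda_1^k=a_k,\qquad\lambda_l^k=(1-a_k)f_l^+(x^k)\ \ (l\geqq2),\qquad b_k=1-a_k.
\]
Dividing all multipliers by $\sum_l\lambda_l^k\|\xi_l^k\|>0$ gives (N2). Condition (A3) follows from (E1).
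\end{proof}

\begin{theorem}\label{thm-sub}
Let $\bar x$ be a local weak efficient solution of \eqref{MOP}. Suppose that each objective is subanalytic and has no local minimizer in some neighborhood of $\bar x$. Then NAKKT holds at $\bar x$, with {\rm(E1)}. The constraints need only be locally Lipschitz.
\end{theorem}
\begin{proof}
Assume $f(\bar x)=0$. Let $J\subset\mathcal L$ be maximal among the sets for which $\bar x$ lies in the closure of $\{x:f_l(x)<0,\ l\in J\}$. Since $\bar x$ is not a local minimizer of $f_1$, the set $J$ is nonempty. Put $\phi:=\max_{l\in J}f_l$. If $J=\mathcal L$, let $G:=P$. Otherwise let $G:=f_{l_0}$ for some $l_0\notin J$. In both cases $G(\bar x)=0$, and on a small closed ball $B$ centered at $\bar x$,
\begin{equation}\label{eq-sep}
\phi(x)<0\ \Longrightarrow\ G(x)>0.
\end{equation}
In the first case this is weak efficiency. In the second, maximality gives $f_{l_0}\geqq0$ on the open set $\{\phi<0\}$ near $\bar x$, and a zero there would be a local minimizer of $f_{l_0}$. After shrinking $B$, Proposition \ref{prop-loj} holds on $B$ for all objectives with common constants $c$ and $\vartheta$.

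Choose $z^k\in B$ with $z^k\to\bar x$ and $\phi(z^k)<0$. Let $x^k$ minimize over $B$ the continuous function
\[
\varphi_k(x):=-\big[(-\phi(x))^+\big]^{1-\vartheta}+k\,\big(G(x)-G(z^k)\big)^++\tfrac12\|x-z^k\|^2.
\]
From $\varphi_k(x^k)\leqq\varphi_k(z^k)<0$ and \eqref{eq-sep} we get
\[
\phi(x^k)<0,\qquad0<G(x^k)\leqq G(z^k)+O(1/k),\qquad\tfrac12\|x^k-z^k\|^2\leqq|\phi(x^k)|^{1-\vartheta}.
\]
Thus $G$ vanishes at every accumulation point of $\{x^k\}$, and $\phi\geqq0$ there by \eqref{eq-sep}. Hence $\phi(x^k)\to0$, and so $x^k\to\bar x$.

For large $k$, the point $x^k$ is interior to $B$ and $\varphi_k$ is Lipschitz near it. Proposition \ref{prop-calc} yields $\beta_k\geqq0$, $\zeta^k\in\partial G(x^k)$, $\xi_l^k\in\partial f_l(x^k)$ and convex weights $\lambda_l^k$, $l\in J$, such that
\[
\Big\|\sum_{l\in J}\lambda_l^k\xi_l^k+\beta_k\zeta^k\Big\|=\frac{|\phi(x^k)|^{\vartheta}}{1-\vartheta}\,\|x^k-z^k\|.
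\]
Only indices with $f_l(x^k)=\phi(x^k)$ have positive weight, so $\sum_{l\in J}\lambda_l^k\|\xi_l^k\|\geqq c|\phi(x^k)|^\vartheta>0$.

If $G=P$, expand $\zeta^k$ by \eqref{eq-P} and set $b_k=\beta_k$. Otherwise set $\lambda_{l_0}^k=\beta_k$, $\xi_{l_0}^k=\zeta^k$, $b_k=0$, and let the remaining weights be zero. Define $\mu^k$ and $\tau^k$ by the formulas in (E1), and choose any unspecified subgradients arbitrarily. After division by $\sum_l\lambda_l^k\|\xi_l^k\|$, condition (N2) holds and
\[
\|r^k\|\leqq\frac{\|x^k-z^k\|}{c(1-\vartheta)}\to0.
\]
Whenever $b_k=0$, replace it by a positive number so small that $r^k$ changes by at most $1/k$. This gives (E1), and hence (A3).
\end{proof}

\begin{remark}
Under (A2), the sequences in \cite{TYW19} also satisfy an inequality called (E2):
\[
f_l(x^k)-f_l(\bar x)+\tfrac12\Big[\sum_i\mu_i^kg_i(x^k)+\sum_j\tau_j^k|h_j(x^k)|\Big]\leqq0,\qquad l\in\mathcal L.
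\]
This inequality depends on the scale of the objectives and cannot be kept. Indeed, minimize $x^3$ subject to $-x\leqq0$. Conditions (A1), (N2) and (E1) force $x^k<0$ for large $k$ and $\mu^k/\lambda^k=(3+o(1))(x^k)^2$. After rescaling to $\lambda^k=1$, the left side of (E2) is $(\frac12+o(1))|x^k|^3>0$.
\end{remark}

We now turn to the lower bound. Write points of $\R^n$ as $x=(t,y)\in\R\times\R^{n-1}$, let $e_1:=(1,0)$, and let $T:=\{(t,y):\|y\|\leqq1\}$. The next two lemmas fold the tube $T$ into itself. Lengths are locally divided by about $q$, while a piece of $T$ of length about $q^n$ is packed into a piece of length $1$. The distortion stays bounded independently of $q$.

\begin{lemma}\label{lem-fold}
There is $c\geqq1$ such that, for every large integer $q$, there is a smooth family of embeddings $\sigma_\theta\colon\R\times(-2,2)\to\R\times(-q,q)$, $\theta\in[0,1]$, with
\[
\sigma_\theta(t+q,y)=\sigma_\theta(t,y)+(1,0),\qquad\sigma_0(t,y)=(t/q,y),\qquad\|D\sigma_1\|,\ \|(D\sigma_1)^{-1}\|\leqq c.
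\]
\end{lemma}
\begin{proof}
Fix a smooth embedded arc from $(0,0)$ to $(\frac12,0)$ in the upper half-plane, which begins and ends with vertical segments and has nondecreasing abscissa. Let $\ell_0$ be its length. For $\ell\geqq1$, join the segments $\{j/2\}\times[-\ell,\ell]$, $j\in\mathbb Z$, alternately at the top and at the bottom by translates of this arc and of its mirror image. Choose $\ell$ so that $4\ell+2\ell_0=q$, and parametrize the resulting curve by arc length, from left to right, as $\omega=(\omega_1,\omega_2)$. Then
\[
\omega(t+q)=\omega(t)+(1,0),\qquad\omega_1'\geqq0,\qquad|\omega_2|\leqq q/4.
\]

Let $\nu$ be the left unit normal of $\omega$. When $\ell=1$, the tubular neighborhood theorem gives a small $\delta>0$ such that
\[
\sigma_1(t,y):=\omega(t)+\delta y\,\nu(t),\qquad |y|<2,
\]
is an embedding. We take $\delta$ so small that the two orthogonal columns of $D\sigma_1$ have lengths in $[\frac12,\frac32]$ and equal to $\delta$, respectively. Increasing $\ell$ only inserts disjoint straight vertical strips. So the same $\delta$ works for all $\ell\geqq1$, and the derivative bounds do not depend on $q$.

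It remains to deform $\sigma_1$ into $\sigma_0$. The curves $a\,\omega(t)+(1-a)(t/q,0)$, $a\in[0,1]$, are regular and embedded, since for $a<1$ the abscissa has positive derivative. Modulo the translation by $(1,0)$, they form a compact family of embedded circles in a cylinder. Hence their normal strips, defined as above with some $\delta'\in(0,\delta)$, are all embedded. Now decrease $\delta$ to $\delta'$, then move $a$ from $1$ to $0$, and finally increase $\delta'$ to $1$. A smooth concatenation of these three deformations, run backwards, is the required family.
\end{proof}

\begin{lemma}\label{lem-R}
Let $n\geqq2$ and $0<\alpha<1$. There are numbers $K,\Lambda,A,N$ and a $C^\infty$ diffeomorphism $R$ of $\R^n$ such that:
\begin{enumerate}
\item[\rm(R1)] $1\leqq K<\Lambda$, \ $\Lambda^{n-1+\alpha}<A$ \ and \ $N=2KA$;
\item[\rm(R2)] $R(x+e_1)=R(x)+Ne_1$ for all $x$, and $R(t,y)=(Nt,Ay)$ if $\|y\|\geqq1$;
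\item[\rm(R3)] $R^{-1}(T)\subset T$, and $\|DR(x)\|\leqq\Lambda$, $\|DR(x)^{-1}\|\leqq K/\Lambda$ for all $x\in R^{-1}(T)$.
\end{enumerate}
\end{lemma}
\begin{proof}
With $c$ from Lemma \ref{lem-fold}, put
\[
K:=c^{2(n-1)},\qquad\Lambda:=2nq\,c^{n-1},\qquad N:=2nq^n,\qquad A:=N/(2K).
\]
Since $\alpha<1$ and $c$ does not depend on $q$, we can fix $q$ so large that (R1) holds and $A\geqq2nq$.

Let $\sigma_\theta^{(j)}$ act as $\sigma_\theta$ on the coordinates $(t,y_j)$ and leave the other coordinates unchanged. On $Q:=\R\times(-2,2)^{n-1}$, which contains $T$, define
\[
E_\theta:=\frac1{2nq}\,\sigma_\theta^{(n-1)}\circ\cdots\circ\sigma_\theta^{(1)}.
\]
These maps embed $Q$ into $\operatorname{int}T$ and satisfy $E_\theta(x+Ne_1)=E_\theta(x)+e_1$. Moreover,
\begin{equation}\label{eq-E}
\|DE_1\|\leqq K/\Lambda,\qquad\|(DE_1)^{-1}\|\leqq\Lambda,\qquad E_0(t,y)=\big(t/N,\,y/(2nq)\big).
\end{equation}
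Join $L(t,y):=(t/N,y/A)$ to $E_0$ by varying the factor in front of $y$. After concatenation, we have a smooth family $\widetilde E_\theta$ of embeddings of $Q$ into $\operatorname{int}T$, with the same periodicity, which runs from $L$ to $E_1$.

The maps $\widetilde E_\theta\circ L^{-1}$ commute with the translation by $e_1$. They therefore induce embeddings of $U:=L(Q)/\mathbb Ze_1$ into $M:=(\operatorname{int}T)/\mathbb Ze_1$. Apply Proposition \ref{prop-iso} with the compact set $X:=L(T)/\mathbb Ze_1$. Lift the resulting family to $\operatorname{int}T$, starting from the identity, and extend it by the identity to $\R^n$. Its last member $\Phi$ commutes with the translation by $e_1$, is the identity for $\|y\|\geqq1$, and satisfies $\Phi\circ L=E_1$ near $T$. Then $R:=(\Phi\circ L)^{-1}$ satisfies (R2), and (R3) follows from $E_1(T)\subset T$ and \eqref{eq-E}.
\end{proof}

\begin{theorem}\label{thm-main}
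Let $n\geqq2$ and $\alpha,\varepsilon\in(0,1)$. There are $f_1,f_2\in C^{n-1,\alpha}(\R^n)$ and a closed set $\Gamma\subset\R^n$ with the following properties.
\begin{enumerate}
\item[\rm(i)] $\Gamma$ is the set of weak efficient solutions of $f=(f_1,f_2)$ on $\R^n$. Every point of $\Gamma$ is a strict efficient solution, and $f$ maps $\Gamma$ homeomorphically onto the line $\{(a,-a):a\in\R\}$.
\item[\rm(ii)] Neither objective has a local minimizer. Both are $C^\infty$ off $\Gamma$, and each gradient vanishes exactly on $\Gamma$.
\item[\rm(iii)] Off $\Gamma$, the quotient $\|\nabla f_1(x)-\nabla f_2(x)\|/\|\nabla f_1(x)\|$ is at most $\varepsilon$, and it tends to $0$ as $x$ approaches any point of $\Gamma$.
\end{enumerate}
In particular, NAKKT holds at no point.
\end{theorem}
\begin{proof}
Take $R$ from Lemma \ref{lem-R} and let $R^k$ be its $k$-th iterate. By (R3), the closed sets $T_k:=R^{-k}(T)$, $k\geqq0$, decrease. Put $\Gamma:=\bigcap_kT_k$. Let $u_0$ be a $C^\infty$ function of $y$ alone which equals $\|y\|$ for $\|y\|\geqq1$, and let $s_0(t,y):=t$. Define
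\[
u_k:=A^{-k}u_0\circ R^k,\qquad s_k:=N^{-k}s_0\circ R^k.
\]
The objectives will be linear combinations of the limits of these two sequences. Below, $C$ denotes constants independent of $k$.

\medskip
{\em Convergence and smoothness.} By (R2), the functions $w:=u_1-u_0$ and $\widetilde w:=s_1-s_0$ are $1$-periodic in $t$ and vanish outside $T$. So they are bounded, as is each of their derivatives. For the same reason, each derivative $D^jR$, $j\geqq1$, is bounded on $\R^n$, and so is $(DR)^{-1}$. We have
\begin{equation}\label{eq-tel}
u_{k+1}-u_k=A^{-k}\,w\circ R^k,\qquad s_{k+1}-s_k=N^{-k}\,\widetilde w\circ R^k,
\end{equation}
and both differences vanish outside $T_k$.

Let $a_{j,k}:=\sup_{T_k}\|D^jR^k\|$. We claim that $a_{j,k}\leqq C\Lambda^{jk}$ for $1\leqq j\leqq n$. If $x\in T_{k+1}$, then $R^k(x)\in T_1$, where $\|DR\|\leqq\Lambda$. Hence $a_{1,k}\leqq\Lambda^k$. Let $j\geqq2$ and assume the claim for smaller orders. Differentiating $R^{k+1}=R\circ R^k$ gives
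\[
a_{j,k+1}\leqq\Lambda a_{j,k}+C\sum_{i=2}^j\ \sum_{\substack{j_1+\cdots+j_i=j\\ j_1,\ldots,j_i\geqq1}}a_{j_1,k}\cdots a_{j_i,k}\leqq\Lambda a_{j,k}+C\Lambda^{jk}.
\]
Since $\Lambda^j>\Lambda$, the claim follows.

By the chain rule, $\|D^j(w\circ R^k)\|\leqq C\Lambda^{jk}$ on all of $\R^n$ for $0\leqq j\leqq n$. The cases $j=n-1$ and $j=n$ give
\begin{align*}
\|D^{n-1}(w\circ R^k)(x)-D^{n-1}(w\circ R^k)(x')\|&\leqq C\Lambda^{(n-1)k}\min\{1,\Lambda^k\|x-x'\|\}\\
&\leqq C\Lambda^{(n-1+\alpha)k}\|x-x'\|^\alpha.
\end{align*}
The same bounds hold for $\widetilde w$. As $\Lambda^{n-1+\alpha}<A<N$, the differences \eqref{eq-tel} are summable in the $C^{n-1,\alpha}$ norm. Thus $u:=\lim u_k$ and $s:=\lim s_k$ are of class $C^{n-1,\alpha}$, and
\begin{equation}\label{eq-s}
|s(t,y)-t|\leqq C,\qquad s\circ R=Ns.
\end{equation}
On the open set $\R^n\setminus T_k$ we have $u=u_k>A^{-k}$ and $s=s_k$. On $\Gamma$ we have $|u_k|\leqq CA^{-k}$ and $\|\nabla s_k\|\leqq(\Lambda/N)^k$. Therefore $u\geqq0$, the zero set of $u$ is $\Gamma$, both functions are $C^\infty$ off $\Gamma$, and $\nabla u=\nabla s=0$ on $\Gamma$.

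\medskip
{\em Comparison of the gradients.} Let $x\notin\Gamma$, and let $k=k(x)$ be the least index with $x\notin T_k$. Then
\[
\nabla u(x)=A^{-k}DR^k(x)^{\top}\nabla u_0(R^k(x)),\qquad\nabla s(x)=N^{-k}DR^k(x)^{\top}e_1,
\]
where $\nabla u_0(R^k(x))$ is a unit vector. In particular $\nabla u(x)\neq0$. The points $R^j(x)$ with $0\leqq j\leqq k-2$ lie in $T_1$, where the condition number of $DR$ is at most $K$ by (R3). Let $K_0$ bound the condition number of $DR$ on $\R^n$. Then the condition number of $DR^k(x)$ is at most $K_0K^k$, and (R1) gives
\begin{equation}\label{eq-ratio}
\frac{\|\nabla s(x)\|}{\|\nabla u(x)\|}\leqq K_0\Big(\frac{KA}{N}\Big)^{k(x)}=K_0\,2^{-k(x)}.
\end{equation}
Since $u(x)>A^{-k(x)}$, we have $k(x)\to\infty$ as $x$ approaches a point of $\Gamma$.

\medskip
{\em The map $s\colon\Gamma\to\R$ is a homeomorphism.} By \eqref{eq-s}, $s(T_k)=N^{-k}s(T)=\R$. So for each $a\in\R$ the sets $T_k\cap s^{-1}(a)$ are nonempty, compact and nested, and $s(\Gamma)=\R$.

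Suppose that $x,x'\in\Gamma$ and $s(x)=s(x')$. Then $R^k(x)$ and $R^k(x')$ lie in $T$ and have the same value of $s$. By \eqref{eq-s}, their distance is at most $C$. By (R3), $R^{-1}$ maps the convex set $T$ into itself with Lipschitz constant $K/\Lambda<1$. Hence $\|x-x'\|\leqq C(K/\Lambda)^k$ for all $k$, and $x=x'$. Finally, \eqref{eq-s} shows that the continuous bijection $s|_\Gamma$ is proper. It is therefore a homeomorphism.

\medskip
{\em The objectives.} Put $\kappa:=\varepsilon/(3K_0)$ and
\[
f_1:=u+\kappa s,\qquad f_2:=u-\kappa s.
\]
On $\Gamma$ we have $f=(\kappa s,-\kappa s)$. If $\bar x\in\Gamma$ and $f(x)\leqq f(\bar x)$, then adding the two inequalities gives $u(x)\leqq0$. So $x\in\Gamma$ and $s(x)=s(\bar x)$, that is, $x=\bar x$. If $x\notin\Gamma$, then the point $x'\in\Gamma$ with $s(x')=s(x)$ has $f(x')<f(x)$. This proves (i).

Off $\Gamma$, estimate \eqref{eq-ratio} yields
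\[
\|\nabla f_l\|\geqq\tfrac23\|\nabla u\|>0\quad(l=1,2),\qquad\|\nabla f_1-\nabla f_2\|\leqq\tfrac23\,\varepsilon\,2^{-k(x)}\|\nabla u\|.
\]
This proves (iii) and excludes local minimizers off $\Gamma$. There are none on $\Gamma$, because both objectives are strictly monotone along this curve. So (ii) holds.

By (ii) and (iii), $\langle\nabla f_1,\nabla f_2\rangle\geqq0$ everywhere. Hence (N2) forces $\|r^k\|\geqq1/\sqrt2$, and (A1) is impossible.
\end{proof}

\begin{corollary}\label{cor}
Let $n\geqq2$, $p\geqq1$ and $d\geqq1$ be integers, and let $\alpha\in(0,1]$. The following are equivalent.
\begin{enumerate}
\item[\rm(a)] $d+\alpha\geqq n$.
\item[\rm(b)] For every problem \eqref{MOP} with $n$ variables, $C^{d,\alpha}$ data and $p$ objectives that have no local minimizers, NAKKT holds at every strict local efficient solution.
\end{enumerate}
\end{corollary}
\begin{proof}
If (a) holds, the data are $C^{n-1,1}$ and Theorem \ref{thm-strict} applies. Otherwise $C^{d,\alpha}$ contains $C^{n-1,\alpha'}$ for some $\alpha'<1$, and we take $f_1,f_2$ from Theorem \ref{thm-main}. For $p\geqq2$, repeat $f_2$ as often as needed. For $p=1$, minimize $f_1$ subject to $f_2\leqq0$. The point of $\Gamma$ where $f_1=f_2=0$ is the unique solution, and (N2) gives
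\[
\|\lambda^k\nabla f_1(x^k)+\mu^k\nabla f_2(x^k)\|\geqq\lambda^k\|\nabla f_1(x^k)\|=1.\qedhere
\]
\end{proof}

The last theorem shows that strictness cannot be dropped from Theorem \ref{thm-strict}, and that $C^\infty$ smoothness cannot replace subanalyticity in Theorem \ref{thm-sub}. Here the gradients are exactly parallel.

\begin{theorem}\label{thm-smooth}
There are $f_1,f_2\in C^\infty(\R^2)$ such that, at every point $(t,y)$ with $y\neq0$,
\[
y\,f_1(t,y)>0>y\,f_2(t,y),
\]
and $\nabla f_1(t,y)$, $\nabla f_2(t,y)$ are nonzero and positive multiples of each other. Consequently, every point of the line $y=0$ is an efficient solution of $(f_1,f_2)$ on $\R^2$, neither objective has a local minimizer, and NAKKT holds at no point.
\end{theorem}
\begin{proof}
Fix a $C^\infty$ function $a\colon\R\to(1,2)$ with $a'>0$. On the half-plane $y>0$ put
\[
\theta:=\pi+1/y\in(\pi,\infty),\qquad V(t,y):=a(t)\sin\theta.
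\]
Then $\nabla V$ never vanishes. Call a smooth function on this half-plane {\em aligned} if its gradient is everywhere a nonnegative multiple of $\nabla V$.

Let $\beta$ be a nondecreasing $C^\infty$ function with $\beta=0$ on $(-\infty,-\frac12]$, $\beta=1$ on $[\frac12,\infty)$ and $\beta'(0)>0$. Let $e(z):=\operatorname{sign}(z)\exp(-1/z^2)$, with $e(0):=0$. For $k\geqq1$ define
\[
\psi_k:=\begin{cases}1,&\theta<k\pi-\frac\pi2,\\ \beta\big((-1)^{k+1}V\big),&|\theta-k\pi|\leqq\frac\pi2,\\0,&\theta>k\pi+\frac\pi2,\end{cases}
\qquad
\chi_k:=\begin{cases}e(V),&k\pi\leqq\theta\leqq(k+1)\pi,\\0,&\text{otherwise.}\end{cases}
\]
The function $\psi_k$ is smooth because $(-1)^{k+1}V=-a(t)\sin(\theta-k\pi)$ and $a>1$. The function $\chi_k$ is smooth because $e$ is flat at $0$. Both $(-1)^{k+1}\psi_k$ and $\chi_k$ are aligned. Their sum $v_k$ has nonzero gradient where $k\pi\leqq\theta<(k+1)\pi$. Moreover $|v_k|\leqq2$, and $v_k=0$ where $\theta\geqq(k+1)\pi$.

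The functions
\[
p_k:=v_k+3\psi_{2k+1},\qquad q_k:=v_k-3\psi_{2k+2}
\]
are aligned too, and their gradients are nonzero wherever $\nabla v_k\neq0$. Where $\theta\leqq(k+1)\pi$, we have $\psi_{2k+1}=\psi_{2k+2}=1$ and hence $p_k>0>q_k$. Elsewhere $p_k\geqq0\geqq q_k$. Both functions vanish for small $y>0$, so extending them by zero gives $C^\infty$ functions on $\R^2$.

Choose $c_k>0$ so that the $C^k$ norms of $c_kp_k$ and $c_kq_k$ on the disc of radius $k$ about the origin are at most $2^{-k}$. Then $u_+:=\sum_kc_kp_k$ and $u_-:=\sum_kc_kq_k$ are $C^\infty$ on $\R^2$ and vanish for $y\leqq0$. For $y>0$ we have $u_+>0>u_-$, and both gradients are positive multiples of $\nabla V$. So
\[
f_1(t,y):=u_+(t,y)+u_-(t,-y),\qquad f_2(t,y):=f_1(t,-y)
\]
have the stated signs and gradients.

The signs show that the points with $f\leqq0$ are exactly those of the line $y=0$, where $f=0$. These points are therefore efficient, and they are not local minimizers of either objective. Off the line the gradients are nonzero, so there are no other local minimizers. On the line the gradients vanish. Hence (N2) forces $\|r^k\|=1$.
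\end{proof}

Three comments on the scope of these results follow.

\begin{remark}
\begin{enumerate}
\item[(i)] Let $n\geqq2$, let the data be piecewise $C^{n-1,1}$, and let $f_1$ have no local minimizer. Suppose that $\bar x$ is efficient and that $Z:=\{x\in\mathcal F:f(x)=f(\bar x)\}$ is compact. The proof of Theorem \ref{thm-strict}, run on a ball containing $Z$ in its interior, gives NAKKT at some point of $Z$ after passing to a subsequence. So every efficient value with a compact set of solutions is attained at a NAKKT point. In Theorem \ref{thm-main} these sets are singletons, and no efficient value is attained at such a point.

\item[(ii)] Consider two smooth objectives without local minimizers or constraints. In the class $C^{n-1,1}$, every strict efficient solution is a limit of points where the gradients are nonzero and make the angle $\pi$. In Theorem \ref{thm-main}, this angle tends to $0$ along every sequence of noncritical points converging to a solution. So below the threshold no positive lower bound on the limiting angle is necessary for strict efficiency.

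\item[(iii)] The smoothness of the constraints matters even for a $C^\infty$ objective. Let $S\subset[-1,0]$ be compact and nowhere dense, with positive measure in every interval $[-\delta,0]$. Take $f\in C^\infty(\R)$ with $f'\geqq0$ vanishing exactly on $S$, and let $g(x)$ be the measure of $S\cap[x,\infty)$. Then $g$ is Lipschitz, $f$ is strictly increasing, and $0$ is the unique minimizer of $f$ subject to $g\leqq0$. Condition (N2) forces $x^k\notin S$, where $\partial g(x^k)=\{0\}$. So NAKKT fails.
\end{enumerate}
\end{remark}

\end{document}
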